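# Graphical limits on the estimation of causal effects from rounded event times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider counting processes with bounded intensities, a causally valid local independence graph and no unmeasured confounding, when event times are recorded only on a grid of width $\delta$. The target is the expected number of outcome events after the intensity of a treatment process is multiplied by a constant. For prevention of treatment, and without further assumptions, the worst-case identification error does not tend to zero with $\delta$ if the graph allows a treatment effect together with measured confounding or feedback from the outcome. In the Markov model, with recurrent events and no smoothness in time, the minimax error from $n$ individuals has exact order $n^{-1/2}+\delta^\kappa$, for $n$ at most polynomial in $1/\delta$. The exponent $\kappa$ is determined by linear relations among polynomials attached to the graph. For prevention it is $g-1$ or $g-2$, where $g$ is the length of a shortest circuit of a specified kind through the treatment node, and it is $g-1$ in acyclic graphs. For any other non-trivial scaling of a treatment that is an ancestor of the outcome, it is 1 or 2. An explicit estimator attains the rate.

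## 1. Introduction

Causal models for event histories are naturally formulated in continuous time, where one event precedes another and feedback causes no ambiguity. Røysland, Ryalen, Nygård and Didelez (2022) gave causal semantics to local independence graphs (Didelez, 2008) and found graphical conditions under which re-weighting identifies the effect of changing a treatment intensity; see also Ryalen et al. (2026). Their result takes exact event times as its input. They regard ties caused by rounding as inessential, and in their application they break the ties in times recorded to the month. Here we ask how far their identification result can be extended to rounded data.

It is known that discrete observation distorts independence structures (Aalen et al., 2016) and can invalidate sequential randomisation (Zhang et al., 2011). Cycles within a time interval can prevent identification (Ferreira and Assaad, 2025; Tankpinou Zoumenou et al., 2026). Closest to our work, Sun and Crawford (2023) computed the bias of the discrete g-formula in a linear diffusion model and showed that it vanishes with the grid width. They left open the non-linear and non-Markov cases, and the trade-off between sample size and resolution. These results do not determine the smallest error that *any* method can achieve.

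Our main contribution is to determine the order of this error in the non-parametric Markov model, for every graph and for sample sizes at most polynomial in the resolution. Ties have probability of order $\delta$, so one might expect an unavoidable error of order $\delta$. For the interventions we study, this is correct only when the treatment is in direct feedback with a process relevant to the outcome. Otherwise the missing edges allow a correction. When treatment is prevented, every positive integer power of $\delta$ occurs as the best possible error. Without the Markov assumption, we show that rounding can cause an error of constant size on any grid.

Section 2 treats the unrestricted model. Section 3 gives the minimax rate in the Markov model and an estimator attaining it. Section 4 shows how to read the rate from the graph. The proofs are in the appendices.

## Set-Up and Notation

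Let $G$ be a directed graph on a finite set $\mathcal V$. Cycles and two-way edges $v\rightleftarrows w$ are allowed. Write $\mathrm{cl}(v)=\{v\}\cup\mathrm{pa}(v)$. We consider a multivariate counting process $N=(N^v)_{v\in\mathcal V}$ on $[0,1]$ with $N_0=0$, a treatment node $x$ and an outcome node $y\ne x$. Fix $\Lambda>0$. We use two models.

* In the *unrestricted model* $\mathcal P(G)$, each $N^v$ has an intensity $\lambda^v\le\Lambda$ that is predictable with respect to the history of $\mathrm{cl}(v)$.
* In the *Markov model* $\mathcal M(G)\subset\mathcal P(G)$, we have $\lambda^v_t=\alpha_v(t,N_{t-})$. Here $\alpha_v(t,a)\in[0,\Lambda]$ is any Borel function that depends on $a\in\mathbb N^{\mathcal V}$ only through $a_{\mathrm{cl}(v)}$ (cf. Schweder, 1970).

The intervention replaces $\lambda^x$ by $\rho\lambda^x$, for a constant $\rho\ge0$ with $\rho\neq1$, and leaves the other intensities unchanged. The case $\rho=0$ *prevents* treatment. The interventional law $\tilde P$ has likelihood ratio
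$$W_t=\rho^{N^x_t}\exp\Big\{(1-\rho)\int_0^t\lambda^x_s\,ds\Big\}\tag{1}$$
with respect to $P$, where $0^0=1$ (Røysland et al., 2022, Proposition 1). The target is $\theta(P)=E_{\tilde P}(N^y_1)$. No process is hidden, so exact event times identify $\theta$ through (1).

Let $\delta=1/K$ for an integer $K$. We record only $(N_\delta,N_{2\delta},\dots,N_1)$, whose law is denoted by $P_\delta$. The intervals between grid points are called *cells*.

For $m\in\mathbb N^{\mathcal V}$ we write $|m|=\sum_v m_v$ and $z^m=\prod_v z_v^{m_v}$, and $e_v$ is a unit vector. The constants $c,C$, and those in $O(\cdot)$, never depend on $n$, $\delta$ or $P$.

## 2. Identifiability under Rounding

### 2.1. Treatment circuits

Let $D$ consist of $y$ and all nodes with a directed path to $y$ that avoids $x$. Put $R=\mathcal V\setminus(D\cup\{x\})$. No edge points from $R$ to $D$.

**Definition 1.** A *treatment circuit*, or *circuit*, is a configuration
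$$x\to v_1-\cdots-v_l\to r_1\to\cdots\to r_k\to x,\qquad l\ge1,\ k\ge0,$$
with distinct $v_i\in D$ and distinct $r_j\in R$, where "$-$" is an edge in either direction. Its length is $l+k+1$. We let $g$ be the smallest length of a circuit, with $g=\infty$ if there is none.

The set $D$ is connected when directions are ignored. Hence a circuit exists exactly when $x$ has a child in $D$ and some node of $D$ is an ancestor of $x$. In words, treatment may affect the outcome, and there is measured confounding or feedback from the outcome.

### 2.2. The unrestricted model

**Theorem 1.** *Let $\rho=0$.*

*(i) If $g=\infty$, then $\theta$ is identified from $P_\delta$ in $\mathcal P(G)$, for every $\delta$.*

*(ii) If $g<\infty$, there is $c>0$ such that, for every $\delta$, some $P,P'\in\mathcal P(G)$ satisfy $P_\delta=P'_\delta$ and $|\theta(P)-\theta(P')|\ge c$.*

The proof, in Appendix A, turns the lost digits of the event times into hidden confounders. It borrows the parity idea of Shpitser and Pearl (2006), and its use of rough functions is in the spirit of Robins and Ritov (1997). The law $P'$ depends on $\delta$, so (ii) excludes uniform guarantees but not convergence at a fixed law.

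### 2.3. Example of failure in a Markov model

Let $G$ be $x\rightleftarrows y$, and let the first event stop both processes. Put $p=c\delta$ with $c$ small. Under $P$, an individual at risk is treated with probability $p$ in the first half of each cell, and otherwise has the outcome with probability $p$ in the second half. Under $P'$, the outcome comes first, with probability $p(1-p)$, and treatment second, with probability $p/\{1-p(1-p)\}$.

Then $P_\delta=P'_\delta$. The risks under prevention are $1-(1-p)^K$ and $1-(1-p+p^2)^K$, which differ by order $\delta$. This is the classical difficulty with life tables (cf. Breslow and Crowley, 1974). It arises although the recorded data contain no ties between $x$ and $y$.

## 3. The Rounding Exponent

### 3.1. Diagrams

**Definition 2.** A *diagram* $\Gamma$ is a finite tree with directed edges and vertex labels $\ell(i)\in\mathcal V$, such that $\ell(i)\in\mathrm{cl}(\ell(j))$ for every edge $i\to j$. Labels may repeat. A *sink* is a vertex with no outgoing edge. With $u_v=z_v-1$, put
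$$p_\Gamma(z)=\prod_{i\text{ a sink}}u_{\ell(i)}\prod_{i\text{ not a sink}}z_{\ell(i)} .$$
We write $|\Gamma|$ for the number of vertices and $x(\Gamma)$ for the number labelled $x$. Isomorphic diagrams are identified.

For example, a single vertex $v$ gives $u_v$, and $x\leftarrow v\to y$ gives $z_vu_xu_y$. We give power series the submultiplicative norm $\|\sum f_mz^m\|=\sum4^{|m|}|f_m|$.

**Proposition 1.** *Let $P\in\mathcal M(G)$ and $d\ge1$. Fix a cell and a starting state. Let $F$ and $\tilde F$ be the probability generating functions of the increment of $N$ over the cell, under the observational and interventional rates. There are numbers $c_\Gamma=O(\delta^{|\Gamma|})$ such that, uniformly in the cell and the state,*
$$F=\exp\Big(\sum_{|\Gamma|\le d}c_\Gamma p_\Gamma\Big)+O(\delta^{d+1}),\qquad 
\tilde F=\exp\Big(\sum_{|\Gamma|\le d}c_\Gamma\rho^{x(\Gamma)}p_\Gamma\Big)+O(\delta^{d+1}).$$

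The proof is in Appendix B. Related tree expansions are known for the cumulants of Hawkes processes (Jovanović et al., 2015).

### 3.2. The minimax rate

The data reveal the first sum in Proposition 1, and we need the second. The obstacle is that the polynomials $p_\Gamma$ are linearly dependent.

Let $A=D$ if $\rho=0$, and let $A$ consist of $y$ and its ancestors if $\rho>0$. In either case $N^A$ is Markov under $\tilde P$. For a power series $f$, let $\bar f$ be the result of setting $z_v=1$ for all $v\notin A$.

**Definition 3.** A *relation of order $d$* is an identity $\sum_{|\Gamma|\le d}c_\Gamma p_\Gamma=0$ with real coefficients. It is *broken* if
$$\sum_{|\Gamma|\le d}c_\Gamma\rho^{x(\Gamma)}\bar p_\Gamma\ne0 .$$
The *rounding exponent* $\kappa$ is the supremum of those $d$ for which no relation of order $d$ is broken.

The $u_v$ are linearly independent, so $\kappa\ge1$. For estimators based on the records of $n$ independent individuals, define
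$$\mathrm{Risk}(n,\delta)=\inf_{\hat\theta}\sup_{P\in\mathcal M(G)}\big[E_P\{\hat\theta-\theta(P)\}^2\big]^{1/2}.$$

**Theorem 2.** *For every $M\ge1$ there are $c,C>0$ such that*
$$c\,(n^{-1/2}+\delta^\kappa)\le \mathrm{Risk}(n,\delta)\le C\,(n^{-1/2}+\delta^\kappa)\qquad\text{whenever } n\le\delta^{-M},$$
*where $\delta^\infty=0$. If $\kappa<\infty$, the upper bound holds for all $n$.*

Thus, in the range $n\le\delta^{-M}$, uniform root-$n$ estimation is possible if and only if $n\delta^{2\kappa}$ stays bounded. The two bounds are proved in Appendices C and D.

### 3.3. An estimator attaining the rate

Fix a finite $d$ with $1\le d\le\kappa$. Since no relation of order $d$ is broken, the assignment $p_\Gamma\mapsto\rho^{x(\Gamma)}\bar p_\Gamma$, for $|\Gamma|\le d$, extends to a linear map $\Phi$. We choose $\Phi$ to take values in the polynomials in $(z_v)_{v\in A}$ and to discard all terms of degree above $d$. Put
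$$\Psi(F)=\sum_{i=0}^d\frac1{i!}\Big\{\Phi\Big(\sum_{j=1}^d\frac{(-1)^{j-1}}{j}(F-1)^j\Big)\Big\}^i .$$
This applies a truncated logarithm, then $\Phi$, then a truncated exponential. Proposition 1 gives
$$\Psi(F)=\bar{\tilde F}+O(\delta^{d+1}).\tag{2}$$

Call $b\in\mathbb N^{\mathcal V}$ an *extension* of $a\in\mathbb N^A$ if $b_A=a$ and, when $\rho=0$, also $b_x=0$. For each cell $k$ and each $a$, proceed as follows.

1. Choose the extension of $a$ occupied by most individuals at the start of the cell, resolving equal counts by a fixed order.
2. Let $\hat F$ be the empirical generating function of their increments. Put $\hat F=1$ if there are no such individuals.
3. Let $\hat Q_k(a,a+m)$ be the coefficient of $z^m$ in $\Psi(\hat F)$.

Start from the point mass $\hat\mu_0$ at zero, and set
$$\hat\mu_k=\hat\mu_{k-1}\hat Q_k,\qquad\hat\theta=\sum_aa_y\,\hat\mu_K(a).$$
This is a product estimator of the type of Aalen and Johansen (1978), with corrected and possibly signed transition matrices.

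## 4. Graphical Criteria for the Exponent

Call a circuit *induced* if $G$ has no edges among its nodes other than those of the circuit. A two-way edge counts as two edges.

**Theorem 3.**

*(i) We have $\kappa=1$ if and only if $x\rightleftarrows w$ for some $w\in A$.*

*(ii) Let $\rho>0$. If $x$ is an ancestor of $y$, then $\kappa\le2$. Otherwise $\kappa=\infty$.*

*(iii) Let $\rho=0$. If $g=\infty$, then $\kappa=\infty$. Otherwise*
$$g-2\le\kappa\le g-1 .$$
*Moreover, $\kappa=g-1$ if $g\le3$, or if every shortest circuit is induced. The latter holds in every acyclic graph.*

The proof is in Appendix E. In the remaining cases of (iii), one finite rank computation, at order $g-1$, decides between the two values. The table gives examples for prevention.

| Graph | $g$ | Order of the minimax error |
|---|---|---|
| $x\to y$ | $\infty$ | $n^{-1/2}$ |
| $x\to y,\quad x\rightleftarrows v\to y$ | 2 | $n^{-1/2}+\delta$ |
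| $x\to y,\quad x\leftarrow v\to y$ | 3 | $n^{-1/2}+\delta^2$ |
| $x\to w\to y\to r\to x$ | 4 | $n^{-1/2}+\delta^3$ |
| $x\to w\to y,\quad x\leftarrow r\leftarrow v\to y$ | 5 | $n^{-1/2}+\delta^4$ |

The value $g-2$ also occurs. Add two reverse edges to the fourth graph, obtaining $x\to w\rightleftarrows y\to r\rightleftarrows x$. Still $g=4$, but
$$(z_xz_wu_y-z_xz_yu_w+z_xu_w)+u_x-(z_yz_ru_x-z_yz_xu_r)=u_y+z_yu_r .$$
Every term comes from a diagram with at most three vertices. Those on the left contain $x$ and those on the right do not. Setting $z_r=1$ on the right leaves $u_y\neq0$. The relation is therefore broken, and $\kappa=2$.

**Remark 1.** Breaking ties at random need not attain these rates. In the graph $x\to y$, let treatment occur once at a constant rate, and let the outcome occur once, at a constant rate and only after treatment. Under prevention $\theta=0$. The two events share a cell with probability of order $\delta$, and random ordering puts the outcome first in half of these cases. The Kaplan–Meier estimator that censors at treatment then has asymptotic bias at least $c\delta$, although $\kappa=\infty$.

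## 5. Conclusions and Discussion

We have shown that a local independence graph determines how much time resolution a causal analysis needs. In the Markov model, and for sample sizes at most polynomial in $1/\delta$, direct treatment–confounder feedback requires $\delta=O(n^{-1/2})$ for root-$n$ estimation. For prevention in an acyclic graph with a circuit, the requirement is $\delta=O(n^{-1/(2g-2)})$. In the unrestricted model, no resolution gives a uniform guarantee for prevention once a circuit is present.

The upper bound holds in every Markov submodel, including survival models in which each event occurs once. The general lower bound uses recurrent events and rates that vary within cells, so smaller models may allow faster rates. Its two recorded laws agree to any prescribed order in $\delta$, but we do not show that they agree exactly. This is the reason for the condition $n\le\delta^{-M}$. We have not treated hidden eliminable processes, censoring, or interventions that import an intensity from another group. In particular, our results do not assess the screening analysis of Røysland et al. (2022).

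## References

Aalen, O. O. and Johansen, S. (1978) An empirical transition matrix for non-homogeneous Markov chains based on censored observations. *Scand. J. Statist.*, **5**, 141–150.

Aalen, O. O., Røysland, K., Gran, J. M., Kouyos, R. and Lange, T. (2016) Can we believe the DAGs? A comment on the relationship between causal DAGs and mechanisms. *Statist. Meth. Med. Res.*, **25**, 2294–2314.

Breslow, N. and Crowley, J. (1974) A large sample study of the life table and product limit estimates under random censorship. *Ann. Statist.*, **2**, 437–453.

Didelez, V. (2008) Graphical models for marked point processes based on local independence. *J. R. Statist. Soc.* B, **70**, 245–264.

Ferreira, S. and Assaad, C. K. (2025) Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. arXiv:2407.07934.

Jovanović, S., Hertz, J. and Rotter, S. (2015) Cumulants of Hawkes point processes. *Phys. Rev.* E, **91**, 042802.

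Krener, A. J. (1974) A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, **12**, 43–52.

Nagel, A., Stein, E. M. and Wainger, S. (1985) Balls and metrics defined by vector fields I: basic properties. *Acta Math.*, **155**, 103–147.

Robins, J. M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, **16**, 285–319.

Røysland, K., Ryalen, P., Nygård, M. and Didelez, V. (2022) Graphical criteria for the identification of marginal causal effects in continuous-time survival and event-history analyses. arXiv:2202.02311.

Ryalen, P. C., Stensrud, M. J. and Røysland, K. (2026) On causal inference with marked point process data. arXiv:2604.12977.

Schweder, T. (1970) Composable Markov processes. *J. Appl. Probab.*, **7**, 400–410.

Shpitser, I. and Pearl, J. (2006) Identification of joint interventional distributions in recursive semi-Markovian causal models. *Proc. 21st Natn. Conf. Artificial Intelligence*, 1219–1226.

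Sun, J. and Crawford, F. W. (2023) The role of discretization scales in causal inference with continuous-time treatment. arXiv:2306.08840.

Sussmann, H. J. and Jurdjevic, V. (1972) Controllability of nonlinear systems. *J. Differential Equations*, **12**, 95–116.

Tankpinou Zoumenou, H., Ferreira, S., Assaad, C. et al. (2026) Time partitioning in target trial emulation. arXiv:2603.15924.

Zhang, M., Joffe, M. M. and Small, D. S. (2011) Causal inference for continuous-time processes when covariates are observed only at discrete times. *Ann. Statist.*, **39**, 131–173.

## A. Proof of Theorem 1

(i) If $x$ has no child in $D$, then $D$ is closed under taking parents. The intervention does not change the law of $N^D$, so $\theta=E_P(N^y_1)$.

Otherwise, no node of $D$ is an ancestor of $x$. Let $B$ consist of $x$ and its ancestors. The disjoint sets $B$ and $D$ are such that both $B$ and $B\cup D$ are closed under taking parents. The likelihood of $(N^B,N^D)$ is therefore that of $N^B$ times the factors belonging to $D$, and these involve $N^B$ only through $N^x$. Given $N^x\equiv0$, the process $N^D$ thus has its interventional law. Hence $\theta=E_P(N^y_1\mid N^x_1=0)$.

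(ii) *The first law.* Choose $w\in D$ and a path $w\to r_1\to\cdots\to r_k\to x$ with all $r_j\in R$. Continue it by a directed path from $x$ to $y$. Choose also a directed path from $w$ to $y$ within $D$; if $w=y$, use the single step $y\to y$, which represents dependence on the own past.

Form an acyclic graph $H$ consisting of two directed chains that share only their first vertex $s_0$ and last vertex $s_*$. Label the chains by these two routes. We call the $h$ vertices of $H$ *slots*. Give them disjoint time windows of length $1/h$, in a topological order.

Under $P$, the slots fire independently with probability $\pi$. A firing slot produces one event of its label, at a uniform time in its window. Fix $0<\pi<1/2$ so small that $2\pi h/(1-2\pi)\le\Lambda$, and put $\zeta_s=I(s\text{ fires})/\pi$.

*The second law.* Consider the following $k+3$ connected subgraphs, all of which contain $s_*$:

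* $H_+=H$;
* $H_-$, obtained by deleting the edge out of the slot $x$;
* $H_j$ for $0\le j\le k$, obtained by deleting the slots $r_{j+1},\dots,r_k,x$.

For each such subgraph $B$ and each edge $e$ of $B$, let $\beta_{B,e}$ be a sign computed from the firing time of the tail of $e$, with value zero if the tail does not fire. Use distinct Rademacher functions on each intersection of a window with a cell. Let $\mathcal C$ record which slots fire and in which cells. Under $P$ and given $\mathcal C$, the non-zero signs are independent and fair. For $s\in B$, put
$$\varphi^B_s=\{\zeta_s-I(s\text{ is a sink of }B)\}\prod_{e\in B\text{ incident with }s}\beta_{B,e}.$$
Let $\varepsilon=\pi/(k+3)$. Put $\sigma_{B,s}=1$, except that $\sigma_{B,s_*}=-\varepsilon^{h-|B|}$ for $B\ne H_+$. Define
$$\frac{dP'}{dP}=\prod_s\Big(1+\varepsilon\sum_{B\ni s}\sigma_{B,s}\varphi^B_s\Big).\tag{3}$$
Each factor lies in $[0,2]$, has mean one given the earlier slots, and depends only on $s$ and its parents in $H$. It is therefore the conditional density of slot $s$. The corresponding intensity is at most $2\pi h/(1-2\pi)$, so $P'\in\mathcal P(G)$.

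*The recorded laws.* Expand (3), so that each slot selects either 1 or a subgraph, and take the expectation given $\mathcal C$. A term vanishes if some edge of some $B$ has exactly one endpoint selecting $B$. As $B$ is connected, all or none of its slots must select it. As every $B$ contains $s_*$, at most one $B$ is selected.

Let $Z=\zeta_{r_1}\cdots\zeta_{r_k}$, and let $U$ be $\zeta_{s_*}-1$ times the product of $\zeta_s$ over the slots other than $s_*,x,r_1,\dots,r_k$. The subgraphs $H_+$ and $H_-$ contribute $\varepsilon^hUZ\zeta_x$ and $-\varepsilon^hUZ(\zeta_x-1)$. The subgraphs $H_j$ together contribute
$$-\varepsilon^hU\Big\{1+\sum_{j=1}^k\zeta_{r_1}\cdots\zeta_{r_{j-1}}(\zeta_{r_j}-1)\Big\}=-\varepsilon^hUZ .$$
The total is zero, so $P'_\delta=P_\delta$.

*The interventional laws.* Under prevention, the slot $x$ never fires and its factor is removed from (3). The same expansion now loses the contributions of $H_\pm$. Thus $\tilde P'$ has density $1-\varepsilon^hUZ$ with respect to $\tilde P$ on $\mathcal C$. By independence of the slots,
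$$\theta(P)-\theta(P')=\varepsilon^hE_{\tilde P}(N^y_1UZ)=\varepsilon^h(1-\pi),$$
which does not depend on $\delta$. ∎

## B. Proof of Proposition 1

Multiply all rates by a parameter $\varepsilon$. Let $F(s,a)$ be the generating function of the increment from time $s$ and state $a$ to the end $t$ of the cell. The backward equation is
$$-\partial_sF(s,a)=\varepsilon\sum_v\alpha_v(s,a)\{z_vF(s,a+e_v)-F(s,a)\},\qquad F(t,a)=1 .$$
Picard iteration gives a power series in $\varepsilon$ whose $k$th coefficient has norm at most $(C\delta)^k/k!$. Write $\Delta_vf(a)=f(a+e_v)-f(a)$. The formal logarithm $H=\sum_{k\ge1}\varepsilon^kH_k$ of $F$ satisfies
$$-\partial_sH=\varepsilon\sum_v\alpha_v\{z_v\exp(\Delta_vH)-1\}.$$
Hence $H_1=\sum_vu_v\int_s^t\alpha_v$ and, for $k\ge2$,
$$H_k=\sum_v\sum_{j\ge1}\frac1{j!}\sum_{k_1+\dots+k_j=k-1}\int_s^t\alpha_v\,z_v\prod_{i=1}^j\Delta_vH_{k_i}.\tag{4}$$

We claim that $H_k$ is a finite sum of terms $c(s,a)p_\Gamma$ with $|\Gamma|=k$. Moreover, each $c$ is $O(\delta^k)$, is homogeneous of degree $x(\Gamma)$ in $\alpha_x$, and depends on $a$ only through the coordinates in $\mathrm{cl}(\Gamma)=\bigcup_i\mathrm{cl}(\ell(i))$.

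This is clear for $k=1$. In (4), a product of terms belonging to $\Gamma_1,\dots,\Gamma_j$ vanishes unless $v\in\mathrm{cl}(\Gamma_i)$ for every $i$. In that case we can add a new vertex labelled $v$, with one edge into each $\Gamma_i$. The result is a diagram with polynomial $z_v\prod_ip_{\Gamma_i}$, and its coefficient has the stated properties. The claim follows by induction.

The series $F$ and $\exp(\sum_{k\le d}\varepsilon^kH_k)$ agree through order $\varepsilon^d$, and their tails at $\varepsilon=1$ are $O(\delta^{d+1})$. This proves the first formula. The second follows by homogeneity on replacing $\alpha_x$ by $\rho\alpha_x$. ∎

## C. Proof of Theorem 2: Upper Bound

We show that the estimator of Section 3.3 has root mean squared error $O(n^{-1/2}+\delta^d)$ for all $n$. It then suffices to take $d=\kappa$ if $\kappa<\infty$, and $d\ge M/2$ otherwise.

Let $Q_k$ be the transition matrix of $N^A$ over cell $k$ under the interventional rates. Let $\mu_k$ be the law of $N^A_{k\delta}$ under $\tilde P$. Let $Y_k(a)$ be the maximum of 1 and the number of individuals used for row $a$.

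*Step 1 (one cell).* Condition on the data up to the start of cell $k$. The rows of $\hat Q_k$ use disjoint sets of individuals, so they are independent. The map $\Psi$ is polynomial in the coefficients of degree at most $d$, and so has bounded first and second derivatives when these lie in $[0,1]$. Their empirical versions are unbiased with variance $O(\delta/Y_k(a))$, because an increment is non-zero with probability $O(\delta)$.

By Taylor's formula and (2), we have $\hat Q_k-Q_k=\beta_k+\xi_k$, where $\beta_k$ is conditionally non-random, $\xi_k$ has independent centred rows, and
$$\|\beta_k(a)\|\le C\{\delta^{d+1}+\delta/Y_k(a)\},\qquad E\|\xi_k(a)\|^2\le C\delta/Y_k(a).\tag{5}$$
Here a row is identified with the generating function of its increments. The bounds also hold for a row with no individuals, since $\Psi(1)=1$ and $\|\tilde F-1\|=O(\delta)$.

*Step 2 (propagation).* Use the Hilbert norm $|\mu|_*^2=\sum_a4^{|a|}\mu(a)^2$. A shift by $m$ has norm $2^{|m|}$. Thus the generators are bounded, and $|\mu Q_k|_*\le e^{C\delta}|\mu|_*$. Since $|\beta_k(a,a+m)|\le4^{-|m|}\|\beta_k(a)\|$, summing over $m$ gives
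$$|\mu\beta_k|_*^2\le C\sum_a4^{|a|}\mu(a)^2\|\beta_k(a)\|^2 .$$

The error $\eta_k=\hat\mu_k-\mu_k$ satisfies $\eta_k=\eta_{k-1}Q_k+\hat\mu_{k-1}(\beta_k+\xi_k)$. Apply (5), the independence of the rows, and the inequality $|f+f'|_*^2\le(1+\delta)|f|_*^2+(1+\delta^{-1})|f'|_*^2$. The conditional mean of $|\eta_k|_*^2$ is then at most
$$(1+C\delta)|\eta_{k-1}|_*^2+C\delta\sum_a4^{|a|}\hat\mu_{k-1}(a)^2\{\delta^{2d}+1/Y_k(a)\}.$$
Using $\hat\mu^2\le2\mu^2+2\eta^2$ and $\delta^{2d}+1/Y_k(a)\le2$, we obtain
$$E|\eta_k|_*^2\le(1+C\delta)E|\eta_{k-1}|_*^2+C\delta\sum_a4^{|a|}\mu_{k-1}(a)^2\big[\delta^{2d}+E\{1/Y_k(a)\}\big].\tag{6}$$

*Step 3 (rare states).* Put $\nu(b)=P(N_{(k-1)\delta}=b)$, and let $\nu^*(a)$ be its maximum over the extensions of $a$. Comparison with a binomial variable gives $E\{1/Y_k(a)\}\le2/\{n\nu^*(a)\}$. By (1),
$$\mu_{k-1}(a)\le e^\Lambda\nu^*(a)^{1/2}\sum_{b\text{ extends }a}\rho^{b_x}\nu(b)^{1/2}.$$
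Poisson domination gives $\nu(b)\le(|\mathcal V|\Lambda)^{|b|}/|b|!$. Summing over those $a$ with $\mu_{k-1}(a)>0$,
$$\sum_a\frac{4^{|a|}\mu_{k-1}(a)^2}{\nu^*(a)}\le e^{2\Lambda}\Big\{\sum_b2^{|b|}\rho^{b_x}\nu(b)^{1/2}\Big\}^2\le C .$$
As $\nu^*\le1$, the last term of (6) is $O\{\delta(\delta^{2d}+n^{-1})\}$. Iteration over the $1/\delta$ cells yields $E|\eta_K|_*^2\le C(\delta^{2d}+n^{-1})$. Finally, $|\hat\theta-\theta|\le C|\eta_K|_*$ by the Cauchy–Schwarz inequality. ∎

## D. Proof of Theorem 2: Lower Bound

We turn a broken relation into two orderings of the dynamics within a cell. The principle that a commutator of $d$ generators acts at order $\delta^d$ in time $\delta$ is familiar from the geometry of vector fields (Nagel et al., 1985).

We use the following accessibility theorem (Sussmann and Jurdjevic, 1972; Krener, 1974). *Suppose a family of analytic vector fields and their iterated brackets span every tangent space of a manifold. Then the points reachable from a given point by following the fields forwards, one at a time and for total time at most 1, form a set with non-empty interior.*

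Our operators act on functions on $\mathbb N^{\mathcal V}$. All estimates below hold both for the supremum norm and for the norm $\sup_a2^{-|a|}|\phi(a)|$. Let $S_v\phi(a)=\phi(a+e_v)$. A *generator of type $v$* is an operator $L=f\cdot(S_v-1)$, where $0\le f\le\Lambda$ depends only on $a_{\mathrm{cl}(v)}$. Put $\tilde L=\rho L$ if $v=x$, and $\tilde L=L$ otherwise.

**Lemma 1.** *For every diagram $\Gamma$, the operator $p_\Gamma(S)$ is a real linear combination of iterated commutators of $|\Gamma|$ generators, exactly $x(\Gamma)$ of which have type $x$.*

*Proof.* Let $\mathfrak L_\Gamma$ be the complex span of these commutators. For a vector $\omega$ of complex numbers of modulus one, let $\chi_\omega(a)=\omega^a$. Say that $\omega$ is *supported* on a set if its other coordinates equal 1. We prove by induction that $\chi_\omega p_\Gamma(S)\in\mathfrak L_\Gamma$ for all $\omega$ supported on $\mathrm{cl}(\Gamma)$. Taking $\omega=1$ and real parts then proves the lemma.

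For a single vertex $v$, it suffices to note that $\chi_\omega$ is a complex combination of functions of $a_{\mathrm{cl}(v)}$ with values in $[0,\Lambda]$.

Otherwise, remove a leaf labelled $v$ whose neighbour is labelled $w$. Call the remaining diagram $\Gamma'$ and its polynomial $p$. Put $o=v$ if the edge leaves the leaf, and $o=w$ if it enters the leaf. In both cases $o\in\mathrm{cl}(v)\cap\mathrm{cl}(\Gamma')$.

For $|t|=1$, factor $\omega=\eta\xi$, where $\xi$ is supported on $\mathrm{cl}(\Gamma')$, $\eta_o=t$, and $\eta=1$ on the rest of $\mathrm{cl}(\Gamma')$. Then $\eta$ is supported on $\mathrm{cl}(v)$. Let $p_i$ be the part of $p$ of degree $i$ in $z_o$. Since $S_v\chi_\xi=\xi_v\chi_\xi S_v$,
$$[\chi_\eta(S_v-1),\chi_\xi p(S)]=\chi_\omega\Big\{(\xi_vS_v-1)p(S)-(S_v-1)\sum_{i\ge0}t^ip_i(S)\Big\}.$$
Here $\xi_v=\omega_v/t$ if $v=o$, and otherwise $\xi_v$ does not depend on $t$. By induction this Laurent polynomial in $t$ takes values in $\mathfrak L_\Gamma$, so all its coefficients lie there.

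If the edge leaves the leaf, then $p_\Gamma=z_vp$, and the coefficient of $t^{-1}$ proves the claim.

If the edge enters the leaf, the positive powers of $t$ give $\chi_\omega(S_v-1)p_i(S)\in\mathfrak L_\Gamma$ for $i\ge1$. Write $p=z_w^ju_w^{j'}p^\circ$ with $p^\circ$ free of $z_w$. Then $p_i$ is a non-zero multiple of $z_w^ip^\circ$ for $j\le i\le j+j'$. If the neighbour is not a sink of $\Gamma'$, then $j\ge1$ and $p_\Gamma/u_v=p$. If it is a sink, then $p_\Gamma/u_v=z_w^{j+1}u_w^{j'-1}p^\circ$. In both cases $p_\Gamma/u_v$ is a combination of the $p_i$ with $i\ge1$. ∎

**Lemma 2.** *Let $q$ be a polynomial with $\bar q\ne0$. There are rates on $[1/2,1]$, admissible in $\mathcal M(G)$, for which $\phi(a)=E_{\tilde P}(N^y_1\mid N_{1/2}=a)$ satisfies $\{q(S)\phi\}(0)\ne0$.*

*Proof.* Let $\phi_0(a)=a_y$. We first show that every indicator $I(a_A=b)$ is a constant multiple of $\tilde L_1\cdots\tilde L_j\phi_0$, for some generators with types in $A$. For these types $\tilde L$ is a non-zero multiple of $L$.

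To begin, $I(a_y=i)(S_y-1)\phi_0=I(a_y=i)$. Suppose all indicators of $a_B$ have been obtained, where $y\in B\subsetneq A$. Some $w\in A\setminus B$ has a child $v\in B$, and
$$I(a_v=b_v,\,a_w=i)\,(S_v-1)\,I(a_B=b+e_v)=I(a_B=b,\,a_w=i).$$
The assertion follows by induction.

Now choose $b$ such that $z^b$ has a non-zero coefficient in $\bar q$. This coefficient equals $\{q(S)I(a_A=b)\}(0)$. The analytic function
$$(t_1,\dots,t_j)\mapsto\{q(S)e^{t_1\tilde L_1}\cdots e^{t_j\tilde L_j}\phi_0\}(0)$$
therefore has a non-zero mixed derivative at the origin. It is thus non-zero for some positive $t_i$ with sum below $1/2$. Run the generators for these times, and then set all rates to zero. ∎

*Proof of the lower bound.* The submodel in which only $N^y$ jumps, as a homogeneous Poisson process, gives $\mathrm{Risk}\ge cn^{-1/2}$. This settles the case $\kappa=\infty$. It also settles $\delta\ge\delta_0$ for any fixed $\delta_0>0$, because $n$ is then bounded. It remains to prove $\mathrm{Risk}\ge c\delta^\kappa$ for finite $\kappa$ and small $\delta$.

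*Step 1 (a Lie polynomial).* Take a broken relation of order $d=\kappa+1$, and put $q=\sum c_\Gamma\rho^{x(\Gamma)}p_\Gamma$. Lemma 1 provides a finite list $L$ of generators and Lie polynomials $Z_\Gamma$, homogeneous of degree $|\Gamma|$, such that
$$Z_\Gamma(L)=p_\Gamma(S),\qquad Z_\Gamma(\tilde L)=\rho^{x(\Gamma)}p_\Gamma(S).$$
The Lie polynomial $Z^\delta=\sum c_\Gamma\delta^{d-|\Gamma|}Z_\Gamma$ has coefficients bounded uniformly in $\delta\le1$, and
$$Z^\delta(\delta L)=0,\qquad Z^\delta(\delta\tilde L)=\delta^dq(S).\tag{7}$$

*Step 2 (two schedules).* Fix an integer $J\ge\max(d,M+1)$. Take a non-commuting letter $X_i$ for each $L_i$, and discard all words of length above $J$. The exponentials of Lie polynomials then form the free nilpotent group of step $J$. Apply the accessibility theorem to its left-invariant fields $X_i$. It shows that the products
$$e^{t_1X_{i_1}}\cdots e^{t_lX_{i_l}},\qquad t_j\ge0,\quad\sum_jt_j\le1,\tag{8}$$
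include a neighbourhood of some element $\gamma$. Fix $\varepsilon>0$ so small that $\gamma'=\gamma\exp(\varepsilon Z^\delta)$ lies in this neighbourhood for all $\delta\le1$.

A product (8) specifies admissible rates in a cell: run $L_{i_1}$ for time $\delta t_1$, then $L_{i_2}$ for time $\delta t_2$, and so on, with zero rates in any remaining time. The transition operator is $\prod_j\exp(\delta t_jL_{i_j})$. Its terms of degree above $J$ have total norm $O(\delta^{J+1})$, whatever the number of factors. Its other terms are determined by the group element (8).

Let $T,T'$ be the operators obtained from $\gamma,\gamma'$, and let $\tilde T,\tilde T'$ be their interventional versions. All four are $1+O(\delta)$. We have $T'=T\exp\{\varepsilon Z^\delta(\delta L)\}+O(\delta^{J+1})$, and likewise with tildes. By (7),
$$T'-T=O(\delta^{J+1}),\qquad\tilde T'-\tilde T=\varepsilon\delta^dq(S)+O(\delta^{d+1}).\tag{9}$$

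*Step 3 (two laws).* For a constant $0<\tau<1/2$, define $P,P'\in\mathcal M(G)$ by using the respective schedules in each of the first $k=\lfloor\tau/\delta\rfloor$ cells. Both laws then have zero rates until time $1/2$, followed by the rates of Lemma 2. Telescoping and (9) give
$$\theta(P')-\theta(P)=\{(\tilde T'^k-\tilde T^k)\phi\}(0)=k\varepsilon\delta^d\big[\{q(S)\phi\}(0)+O(\tau+\delta)\big].$$
Fix $\tau$ small. For all small $\delta$, the absolute value of this difference is at least $c\delta^{d-1}=c\delta^\kappa$.

*Step 4 (indistinguishability).* By (9) in the supremum norm, the total variation distance between $P_\delta$ and $P'_\delta$ is $O(k\delta^{J+1})=O(\delta^J)$. For $n\le\delta^{-M}$ individuals it is $O(\delta^{J-M})$, which is below $1/2$ for small $\delta$. Le Cam's two-point inequality gives
$$\mathrm{Risk}(n,\delta)\ge|\theta(P')-\theta(P)|/4\ge c\delta^\kappa .\qquad∎$$

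## E. Proof of Theorem 3

(i) The diagrams with at most two vertices give $u_v$, and $z_vu_w$ for $v\in\mathrm{cl}(w)$. Comparing quadratic terms shows that their relations are spanned by
$$z_vu_w-z_wu_v+u_v-u_w=0,\qquad v\rightleftarrows w .$$
This relation is not broken unless one of the nodes is $x$. For $v=x$, weighting by $\rho^{x(\Gamma)}$ gives $(\rho-1)u_w$. The relation is then broken exactly when $w\in A$.

(ii) Suppose $x\in A$. The diagrams $x\to x\to x$, $x\leftarrow x\to x$ and $x\to x$ give
$$z_x^2u_x-z_xu_x^2-z_xu_x=0 .$$
The weighted sum is $(\rho^3-\rho^2)z_xu_x\ne0$, so $\kappa\le2$. If $x\notin A$, following edges from a vertex labelled $x$ leads to a sink labelled outside $A$. Thus $\bar p_\Gamma=0$ whenever $x(\Gamma)>0$, and no relation is broken.

(iii) Here a relation is broken exactly when $\sum_{x(\Gamma)=0}c_\Gamma\bar p_\Gamma\ne0$.

*Step 1 ($\kappa\le g-1$).* Write a shortest circuit as $x,w_1,\dots,w_{g-1},x$.

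Suppose all its edges point forwards. The polynomials of the initial segments of a directed path sum to the product of its variables minus 1. The paths $x\to w_1\to\cdots\to w_{g-1}$ and $w_1\to\cdots\to w_{g-1}\to x$ therefore give the same sum. In the resulting relation, the diagrams without $x$ contribute $\pm(\prod_iz_{w_i}-1)$. As $w_1\in D$, the relation is broken.

Otherwise, let $w_s\leftarrow w_{s+1}$ be the last backward edge, so that $w_1,\dots,w_{s+1}\in D$. Let $\Gamma_j$ be the segment $w_1,\dots,w_j$. Telescoping gives
$$q:=\sum_{j=s+1}^{g-1}p_{\Gamma_j}=p_{\Gamma_{s+1}}\prod_{j=s+2}^{g-1}z_{w_j},\qquad\bar q\ne0 .$$
Deleting the edge $x\to w_1$ from the circuit gives a diagram with polynomial $qu_x$. Deleting the edge $w_s\leftarrow w_{s+1}$ instead gives one with polynomial $qz_x$. Hence $qz_x-qu_x-\sum_jp_{\Gamma_j}=0$ is a broken relation of order $g$.

*Step 2 (a map that removes treatment).* Let $G^*$ be the undirected graph on $D\cup\{x\}$ formed by the edges within $D$ and the edges from $x$ to its children in $D$.

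For a monomial $z^m$ with $m_x>0$, let $O(m)$ be the set of nodes of $D$ that can be reached from $x$ by a sequence of nodes occurring in $m$, with consecutive nodes at distance at most 2 in $G^*$. Put $O(m)=\emptyset$ if $m_x=0$. Define a linear map by
$$\Phi_0z^m=\prod_{v\in D\setminus O(m)}z_v^{m_v}.$$
Then $\Phi_0p_\Gamma=\bar p_\Gamma$ whenever $x(\Gamma)=0$.

Call a diagram containing $x$ *exceptional* if its labels, together with at most one further node, include all nodes of a circuit. We claim that $\Phi_0p_\Gamma=0$ for every other diagram containing $x$.

This is immediate if some sink is labelled in $R$, since $\Phi_0$ ignores the variables of $R$. Assume there is no such sink. Call the connected components of the $D$-labelled vertices *pieces*. They are of two kinds.

* A piece is *upstream* if an edge leaves it. Following outgoing edges from there must reach a vertex labelled $x$, through vertices labelled in $R$.
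* Any other piece is *downstream*. Some edge enters it, necessarily from a vertex labelled $x$.

No upstream label is within distance 2, in $G^*$, of $x$ or of a downstream label. Otherwise there would be a walk in $G^*$ from $x$ to the exit of an upstream piece, followed by a directed walk through $R$ to $x$, using at most one node besides the labels of $\Gamma$. Removing repetitions would give a circuit, and $\Gamma$ would be exceptional.

Each monomial $z^m$ in the expansion of $p_\Gamma$ arises by deleting some sinks. Two sinks are never adjacent, and a vertex with an edge into a downstream piece is never deleted. Together with the preceding paragraph, this shows that $O(m)$ is exactly the set of labels of the remaining downstream vertices. Thus $\Phi_0p_\Gamma$ is obtained by setting $z_v=1$ for every label $v$ that is not upstream.

Now follow outgoing edges from a vertex labelled $x$. We never enter an upstream piece, since no upstream label is a child of $x$. We therefore end at a sink whose label is not upstream. Its factor vanishes, which proves the claim.

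*Step 3 (lower bounds on $\kappa$).* By Step 2, applying $\Phi_0$ to a relation without exceptional diagrams shows that it is not broken. An exceptional diagram has at least $g-1$ vertices, and none exists if $g=\infty$. Hence $\kappa\ge g-2$, and $\kappa=\infty$ if $g=\infty$.

Suppose every shortest circuit is induced, and consider a relation of order $g-1$. An exceptional $\Gamma$ in it has $g-1$ distinct labels, namely all but one node of a shortest circuit. These nodes induce a path with single edges, so $\Gamma$ is the only diagram of that size with those labels. The product of its variables occurs in no other polynomial of the relation. Thus $c_\Gamma=0$, and the relation is not broken. This gives $\kappa=g-1$. For $g\le3$, the same conclusion follows from (i) and Step 1.

Finally, consider an additional edge among the nodes of a shortest circuit. It cannot point from $R$ to $D$, and it cannot yield a shorter circuit. It must therefore reverse an edge between consecutive $v_i$, or point from $x$ or some $r_j$ to an earlier $r_i$. Each possibility creates a directed cycle. Hence shortest circuits in acyclic graphs are induced. ∎
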